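# The Number of Dual Variables in Toland's Duality Principle

Claude

*Autonomous unpublished manuscript*

**Contents**

1.1. Introduction
1.2. Preliminaries
2.1. Lower Bounds
2.2. On Continuously Differentiable Functions
3.1. Lipschitz Functions on a Metric Space
3.2. Hölder Functions on a Ball
4.1. Convex Functions without Subgradients
4.2. Infima and Critical Points

## Abstract

Toland's principle replaces the minimisation of $G-F$, where $F$ is convex, by the minimisation of $F^*-G^*$. We ask how far it extends when the polar is replaced by an arbitrary transform $T$. The transform must take functions on the closed unit ball of $\mathbb R^n$ to real-valued convex functions on $\mathbb R^m$, and must satisfy $\min(G-F)=\min(TF-TG)$ with both minima attained.

For the class of all Lipschitz functions, convex or not, such a transform exists if and only if $m\ge 2n+1$. For the Hölder class of order $s\in(0,2)$ the least possible $m$ is $\lfloor 2n/s\rfloor+1$. For convex functions which are Hölder continuous with exponent $\alpha\in(0,1]$ it is $\lfloor (n-1)/\alpha\rfloor+1$. No finite $m$ serves for all continuous functions, although $m=1$ does if the dual infimum need not be attained.

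## 1.1. Introduction

TOLAND [13] and SINGER [11] showed that

$$\inf\,(G-F)=\inf\,(F^*-G^*)$$

when $F$ is convex and lower semi-continuous. TOLAND showed further that if $x$ solves the problem on the left, then every element of $\partial F(x)$ solves the problem on the right [13, Theorem 2.3]. The two terms are transformed separately, and the dual functional is a difference of convex functionals.

The second result does not assume that $F$ is convex, only that $\partial F(x)$ is non-empty. But a function which is everywhere subdifferentiable is convex. It is therefore natural to ask whether convexity and subdifferentiability are needed for the principle itself, or only for the transform $F\mapsto F^*$. For functions on a ball, we shall find that both can be replaced by Hölder continuity at the cost of extra dual variables, and we shall determine that cost exactly.

Let $\mathscr A$ be a class of continuous functions on the closed unit ball $B$ of $\mathbb R^n$. Denote by $m(\mathscr A)$ the least positive integer $m$ for which some map $T$, from $\mathscr A$ to the convex functions $\mathbb R^m\to\mathbb R$, satisfies

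$$\min_{B}\,(G-F)=\min_{\mathbb R^m}\,(TF-TG)\qquad\text{for all }F,G\in\mathscr A .$$

Put $m(\mathscr A)=\infty$ if there is none. No formula for $T$ is presupposed. The convexity of $TF$ is what gives the question content, since otherwise $TF=-F$ would solve it on $B$. Our main results are as follows.

| Class $\mathscr A$ of functions on $B$ | $m(\mathscr A)$ |
|---|---|
| convex and Lipschitz | $n$ |
| convex and $C^{0,\alpha}$, $0<\alpha<1$ | $\lfloor (n-1)/\alpha\rfloor+1$ |
| convex and continuous, $n\ge2$ | $\infty$ |
| $C^{1,1}$ | $n$ |
| $C^{1,\alpha}$, $0<\alpha<1$ | $\lfloor 2n/(1+\alpha)\rfloor+1$ |
| $C^1$, or Lipschitz | $2n+1$ |
| $C^{0,\alpha}$, $0<\alpha<1$ | $\lfloor 2n/\alpha\rfloor+1$ |
| continuous | $\infty$ |

The first line says that the polar uses as few variables as possible. The third says that no finite-dimensional transform of this kind removes the hypothesis $\partial F(x)\neq\emptyset$ altogether, even for convex functions.

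The closest earlier work concerns generalised conjugation, in which the bilinear form is replaced by another coupling. This goes back to MOREAU [9]; see BALDER [2], DOLECKI & KURCYUSZ [3] and, for differences of functions, the book of SINGER [12]. The quadratic coupling $\langle u,p\rangle-r|u|^2$, which underlies the augmented Lagrangian of ROCKAFELLAR [10], has $n+1$ dual variables and convex conjugates. It gives equal infima for all continuous functions, but it transfers a solution only where $F$ can be touched from below by a paraboloid. The conical coupling $-r|u-y|$ transfers solutions for all Lipschitz $F$, but its conjugates are not convex. We know of no earlier finite-dimensional transform with both properties, and of no earlier lower bound for $m(\mathscr A)$. The characterisations of the polar by ARTSTEIN-AVIDAN & MILMAN [1] and by IUSEM, REEM & SVAITER [6] concern transforms onto a whole cone of convex functions, and do not apply here.

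Section 2 contains the lower bounds. Any admissible $T$ produces a map $\psi$ into $\mathbb R^m$ which separates points at a definite rate, and a lemma of Morse–Sard type then bounds $m$ from below.

Section 3.1 characterises the bounded metric spaces whose Lipschitz functions can be dualised on a given Hilbert space. In particular, $\ell^2$ serves for every bounded subset of a separable Banach space. Section 3.2 gives the upper bounds for the Hölder classes. The case $C^{1,\alpha}$ needs a separate construction, because there is no room to spend $n$ of the dual variables on the gradient.

Section 4.1 treats convex Hölder functions. Finally, section 4.2 shows that equality of infima alone needs only one dual variable. It also shows that the correspondence of critical values in [13, Theorem 3.3], which ZHANG [15] has recently refined, cannot hold for any admissible transform of the Lipschitz class.

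## 1.2. Preliminaries

Throughout, $(X,d)$ is a bounded metric space and $W\ne\{0\}$ is a real Hilbert space. Let $\mathscr A$ be a class of bounded real functions on $X$. A *duality for $\mathscr A$ on $W$* is a map $T$ from $\mathscr A$ to the continuous convex functions $W\to\mathbb R$ such that

$$\inf_X\,(G-F)=\inf_W\,(TF-TG)\qquad\text{for all }F,G\in\mathscr A. \tag{1.1}$$

It is *exact* if the right-hand infimum is attained whenever the left-hand one is. Thus $m(\mathscr A)$ is the least $m$ for which there is an exact duality on $\mathbb R^m$. It cannot decrease when $\mathscr A$ is enlarged.

We write $H_s=C^{0,s}(B)$ for $0<s\le1$, and $H_s=C^{1,s-1}(B)$ for $1<s\le2$. For $0<\alpha\le1$, $\Gamma_\alpha$ is the set of convex members of $H_\alpha$. The boundary of $B$ is $S$. On any Euclidean space, $\chi$ denotes a smooth function with values in $[0,1]$, equal to $1$ on the closed unit ball and supported in the open ball of radius $2$.

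A function $F:B\to\mathbb R$ is *$s$-subdifferentiable* at $x$ if, for some $q\in\mathbb R^n$ and $\lambda\ge0$,

$$F(u)\ge F(x)+\langle q,u-x\rangle-\lambda|u-x|^s\qquad\text{for all }u\in B. \tag{1.2}$$

Every member of $H_s$ has this property at every point of $B$. If $F$ is bounded, it is enough to verify (1.2) for $u$ near $x$.

We use the following lemma of FERRY [4], in the form proved by FATHI, FIGALLI & RIFFORD [5, Appendix A].

**Theorem 1.1.** *Let $E\subset\mathbb R^m$ and $\gamma>1$. Let $\pi$ map $E$ into a metric space, with $d(\pi(z),\pi(z'))\le C|z-z'|^\gamma$ for all $z,z'\in E$. Then $\pi(E)$ has zero Hausdorff measure of dimension $m/\gamma$.*

The dualities we construct are generalised conjugations. By a *coupling* we mean a function $K:X\times W\to\mathbb R$ which is convex in its second variable and bounded on $X\times E$ for each bounded $E\subset W$. Put

$$F^K(y)=\sup_{u\in X}\{K(u,y)-F(u)\}.$$

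If $F$ is bounded below and not identically $+\infty$, then $F^K$ is convex and bounded on bounded sets, hence continuous. We say that a function $K$ on $X\times W$ *supports $F$ at $x$* if, for some $y\in W$,

$$K(u,y)-K(x,y)\le F(u)-F(x)\qquad\text{for all }u\in X. \tag{1.3}$$

The next result is the argument of [13] for a general coupling, and is well known.

**Proposition 1.2.** *Let $K$ be a coupling and let $F$ be bounded. Let $G:X\to\mathbb R\cup\{\infty\}$ be bounded below and not identically $\infty$. Then $\inf(G-F)\le\inf(F^K-G^K)$. If $K$ supports $F$ at every point, then equality holds, and whenever $x$ minimises $G-F$, each $y$ satisfying* (1.3) *minimises $F^K-G^K$.*

**Proof.** If $G\ge F+\mu$, then $G^K\le F^K-\mu$. If (1.3) holds, then $F^K(y)=K(x,y)-F(x)$, while $G^K(y)\ge K(x,y)-G(x)$. Hence $F^K(y)-G^K(y)\le G(x)-F(x)$. ∎

Thus in all our exact dualities, as in [13], only $F$ need belong to the class in question.

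Couplings will be assembled from pieces. A *block* is a bounded function $L:X\times W\to\mathbb R$ for which there are constants $R,M>0$ such that, for every $u\in X$,

(i) $L(u,y)=0$ when $|y|\ge R$;

(ii) $L(u,\cdot)+M|\cdot|^2$ is convex.

By (i), if $L$ supports $F$ at $x$, then $y$ in (1.3) can be chosen with $|y|\le R$.

**Proposition 1.3.** *Given blocks $L_1,L_2,\dots$, there is a coupling $K$ such that every function $L_k(\cdot,y)$ differs by a constant from some function $K(\cdot,y')$. In particular, if each $F\in\mathscr A$ is supported at each point by some $L_k$, then $F\mapsto F^K$ is an exact duality for $\mathscr A$.*

**Proof.** Let $R_k,M_k$ be the constants of $L_k$. Choose $c_k\in W$ so that the closed balls with centres $c_k$ and radii $R_k$ are disjoint, the $k$th lying in $\{|y|>k\}$. Put

$$K(u,y)=\sum_{k}\big\{L_k(u,y-c_k)+M_k\max(|y|^2-k^2,0)\big\}.$$

The $k$th term vanishes for $|y|\le k$. It is locally convex in $y$ on each of the open sets $\{|y|>k\}$ and $\{|y-c_k|>R_k\}$. These cover $W$, so the term is convex and $K$ is a coupling. For $|y|\le R_k$ take $y'=c_k+y$; by (i), no other $y$ need be considered. The last assertion follows from Proposition 1.2. ∎

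## 2.1. Lower Bounds

**Theorem 2.1.** *Let $T$ be a duality for $\mathscr A$ on $W$. Let $D$ be a set and $\omega$ a symmetric real function on $D\times D$. Suppose that $F_x,G_x\in\mathscr A$ satisfy*

$$\inf\,(G_x-F_x)=0,\qquad \inf\,(G_{x'}-F_x)\ge\omega(x,x')\qquad(x,x'\in D),$$

*and that each function $TF_x-TG_x$ attains its infimum. Then there is a map $\psi:D\to W$ with*

$$|\psi(x)-\psi(x')|^2\ge8\,\omega(x,x').$$

**Proof.** Choose $y_x$ with $TF_x(y_x)=TG_x(y_x)$, and choose $q_x\in\partial(TG_x)(y_x)$. By (1.1), $TF_x\ge TG_{x'}+\omega(x,x')$ on $W$. Therefore

$$TG_x(y_x)\ge TG_{x'}(y_x)+\omega(x,x')\ge TG_{x'}(y_{x'})+\langle q_{x'},y_x-y_{x'}\rangle+\omega(x,x').$$

Adding the same inequality with $x$ and $x'$ interchanged gives

$$\langle q_x-q_{x'},y_x-y_{x'}\rangle\ge2\,\omega(x,x').$$

Following MINTY's parametrisation of monotone sets [8], put $\psi(x)=y_x+q_x$. The result follows from $|a+b|^2\ge4\langle a,b\rangle$. ∎

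**Corollary 2.2.** *Suppose in addition that $W=\mathbb R^m$, that $D\subset\mathbb R^n$ has positive Hausdorff measure of dimension $\ell$, and that $\omega(x,x')=c|x-x'|^s$ with $c>0$. Then $m\ge\ell$ if $s=2$, and $m>2\ell/s$ if $0<s<2$.*

**Proof.** The map $\psi$ is injective. Its inverse maps a subset of $\mathbb R^m$ onto $D$ and satisfies a Hölder condition with exponent $2/s$. If $s=2$, it is Lipschitz and cannot raise Hausdorff dimension. If $s<2$, Theorem 1.1 shows that $D$ has zero measure of dimension $ms/2$, whence $ms/2>\ell$. ∎

**Theorem 2.3.** *We have $m(H_2)\ge n$, and*

$$m(H_s)>\frac{2n}{s}\quad(0<s<2),\qquad m(\Gamma_\alpha)>\frac{n-1}{\alpha}\quad(0<\alpha\le1).$$

*Consequently there is no finite-dimensional exact duality for $C(B)$. When $n\ge2$, there is none for the continuous convex functions on $B$.*

**Proof.** For $H_s$, $0<s\le2$, take $D=B$ and

$$F_x(u)=-|u-x|^s,\qquad G_x(u)=|u-x|^s .$$

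Then $\min(G_x-F_x)=0$ and $G_{x'}-F_x\ge2^{-s}|x-x'|^s$, so Corollary 2.2 applies with $\ell=n$. When $s=2$, adding $|u|^2$ to all these functions makes them convex. Hence $m(\Gamma_1)\ge n$.

For $\Gamma_\alpha$ with $\alpha<1$ we may assume that $n\ge2$. Take $D=S$ and

$$F_x(u)=-\big(2-2\langle x,u\rangle\big)^\alpha,\qquad G_x(u)=\sup_{z\in S}\big\{F_z(u)+|z-x|^{2\alpha}\big\}.$$

The $F_x$ are convex and uniformly $\alpha$-Hölder on $B$, and hence so are the $G_x$. Since $F_z(x)=-|z-x|^{2\alpha}$ for $x,z\in S$, we have $G_x(x)=F_x(x)=0$. By definition $G_{x'}-F_x\ge|x-x'|^{2\alpha}$. Corollary 2.2 now applies with $\ell=n-1$ and $s=2\alpha$.

The last assertions follow on letting $s$ and $\alpha$ tend to zero. ∎

## 2.2. On Continuously Differentiable Functions

Since $C^1(B)\supset H_s$ for every $s>1$, Theorem 2.3 gives $m(C^1(B))\ge2n$. The cones $|u-x|$, which would give one more variable, are not in the class. A category argument allows us to use them nevertheless.

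**Theorem 2.4.** $m(C^1(B))\ge2n+1$.

**Proof.** Let $T$ be an exact duality for $C^1(B)$ on $\mathbb R^m$. Applying (1.1) to $(F,G)$ and to $(G,F)$, we find that $\sup|TF-TG|=\sup|F-G|$, and that $T(F+\mu)=TF-\mu$ for constants $\mu$. Hence $T$ extends by uniform approximation to a duality for $C(B)$ with the same two properties.

For $R\in\mathbb N$, let $E_R$ be the set of pairs $(F,G)\in C(B)^2$ such that

$$\min_{|y|\le R}\,(TF-TG)(y)=\min_B\,(G-F).$$

These sets are closed under uniform convergence, and they cover $C^1(B)^2$. The pairs with $\min_B(G-F)<\min_S(G-F)$ form a non-empty open subset of the Banach space $C^1(B)^2$. By Baire's theorem, this subset contains a non-empty open set $\mathscr U$ which lies in a single $E_R$.

Take $(F,G)\in\mathscr U$. The function $J=G-F$ attains its minimum $\mu$ at an interior point $x_0$, so $\nabla J(x_0)=0$. It follows that

$$\chi\big((u-x_0)/t\big)\,\big(J(u)-\mu\big)\to0\quad\text{in }C^1(B)\text{ as }t\to0 .$$

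After subtracting this function from $G$, with $t$ small, we may assume that $J\ge\mu$ on $B$ and that $J=\mu$ on a ball $D\subset B$.

Write $d_x(u)=|u-x|$. The functions $(d_x^2+\tau^2)^{1/2}$, for $x\in D$ and $0<\tau\le1$, form a bounded set in $C^1(B)$. So there is an $\varepsilon>0$ such that, for every $x\in D$, the pair $(F-\varepsilon d_x,G+\varepsilon d_x)$ is a uniform limit of members of $\mathscr U$. This pair therefore lies in $E_R$.

Now $F_x=F+\mu-\varepsilon d_x$ and $G_x=G+\varepsilon d_x$ satisfy the hypotheses of Theorem 2.1 for the extended $T$, with $\omega(x,x')=\varepsilon|x-x'|$. Corollary 2.2 gives $m>2n$. ∎

## 3.1. Lipschitz Functions on a Metric Space

For Lipschitz functions, the obstruction in Theorem 2.1 is the only one.

**Theorem 3.1.** *The Lipschitz functions on a bounded metric space $X$ have an exact duality on $W$ if and only if there is a map $\psi:X\to W$ with*

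$$|\psi(x)-\psi(x')|^2\ge d(x,x')\qquad\text{for all }x,x'\in X. \tag{3.1}$$

*In that case there is a countable family of blocks, one of which supports $F$ at $x$ whenever $F\ge F(x)-\lambda\,d(\cdot,x)$ for some $\lambda$.*

**Proof.** For necessity, apply Theorem 2.1 with $F_x=-d(\cdot,x)$, $G_x=d(\cdot,x)$ and $\omega=d$.

Conversely, assume (3.1). Let $\Delta$ be the diameter of $X$, and let $X_k=\{z:|\psi(z)|\le k\}$. Put

$$L_k(u,y)=k\max\Big\{0,\ \sup_{z\in X_k}\big[\Delta-d(u,z)-|y-\psi(z)|^2\big]\Big\}.$$

This function is bounded and vanishes for $|y|\ge k+\sqrt\Delta$. Moreover $L_k(u,y)+k|y|^2$ is a supremum of convex functions of $y$. Thus $L_k$ is a block.

If $x,z\in X_k$, then (3.1) gives $d(u,z)+|\psi(x)-\psi(z)|^2\ge d(u,x)$, with equality for $z=x$. Hence

$$L_k(u,\psi(x))=k\Delta-k\,d(u,x).$$

So $L_k$ supports $F$ at $x$ as soon as $k\ge\max(\lambda,|\psi(x)|)$. Proposition 1.3 completes the proof. ∎

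**Corollary 3.2.** *The Lipschitz functions on any bounded separable metric space have an exact duality on $\ell^2$.*

**Proof.** Let $\Delta>0$ bound the diameter. For each $j\ge1$, partition $X$ into countably many sets of diameter at most $4^{-j}\Delta$, and let $P_j(x)$ be the set containing $x$. Choose orthonormal vectors $e_{j,P}$ and put

$$\psi(x)=\sqrt{2\Delta}\,\sum_{j\ge1}2^{-j}e_{j,P_j(x)} .$$

If $4^{-j}\Delta<d(x,x')\le4^{1-j}\Delta$, then $P_j(x)\ne P_j(x')$, and so $|\psi(x)-\psi(x')|^2\ge4^{1-j}\Delta$. This is (3.1). ∎

## 3.2. Hölder Functions on a Ball

**Theorem 3.3.** *Suppose that $0<s<2$ and $m>2n/s$, or that $s=2$ and $m\ge n$. Then there is a countable family of blocks on $B\times\mathbb R^m$, one of which supports $F$ at $x$ whenever $F$ is $s$-subdifferentiable at $x$.*

For $s<2$ the proof uses a Cantor set in $\mathbb R^m$, in the manner of the examples of WHITNEY [14] and KAUFMAN [7]. For a large integer $N>8$, put

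$$r=8/N,\qquad\rho=r^{s/2},\qquad\mathscr D=\{0,\tfrac1N,\dots,\tfrac{N-1}N\}^n .$$

Let $U$ be the closed unit ball of $\mathbb R^m$. For small $\rho$, its interior contains at least $c_m\rho^{-m}$ disjoint closed balls of radius $2\rho$, where $c_m>0$. Since $ms/2>n$, this number exceeds $N^n$ when $N$ is large. We can therefore choose maps $\sigma_a(y)=z_a+\rho y$, $a\in\mathscr D$, such that the balls $\sigma_a(2U)$ are disjoint and lie in the interior of $U$.

For a word $w=(a_0,\dots,a_j)$, put $\sigma_w=\sigma_{a_0}\circ\dots\circ\sigma_{a_j}$. Distinct words of the same length give disjoint balls $\sigma_w(2U)$. An infinite sequence $\mathbf a=(a_0,a_1,\dots)$ determines a unique point $y(\mathbf a)$ which lies in $\sigma_w(U)$ for all its initial segments $w$. If $\mathbf a$ and $\mathbf a'$ first differ at index $j$, then

$$|y(\mathbf a)-y(\mathbf a')|\ge2\rho^{j+1}. \tag{3.2}$$

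This is all that is needed for $s\le1$. For $1<s<2$ we shall construct a convex function of $(p,y)\in\mathbb R^n\times\mathbb R^m$ which, by the choice of $y$, can be made very flat in $p$ at any given point, with a gradient prescribed within a fixed range. Conjugation in $p$ will turn the flatness into the term $-|u-x|^s$. Put

$$\delta=r^{s-1},\qquad\theta=r^{2-s},\qquad s'=\frac s{s-1},$$

where $N$ is taken so large that $\theta\le\frac12$. Then

$$\rho^2/\delta=r,\qquad\rho^2/\delta^2=\theta=\delta^{s'-2}. \tag{3.3}$$

Let $g$ be a smooth function of period $1$, with $g''\ge-1$ everywhere and $g(t)=-t^2/2$ for $|t|\le\frac14$. (Take $g(0)=g'(0)=0$, and let $g''+1$ be an even, non-negative, periodic bump concentrated near the half-integers, with integral $1$ over a period.) Define

$$\Psi(p)=(1-\theta)\sum_{i=1}^ng(p_i),\qquad\chi_w=\chi\circ\sigma_w^{-1},$$

$$E(p,y)=\sum_{j\ge0}\ \sum_{w=(a_0,\dots,a_j)}\rho^{2j}\,\chi_w(y)\,\Psi(\delta^{-j}p-a_j).$$

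At each point, the inner sum has at most one non-zero term. Hence the series converges uniformly, $E$ is bounded, and $E=0$ for $|y|\ge1$.

**Lemma 3.4.** *For sufficiently large $M$, the function*

$$A(p,y)=\tfrac12|p|^2+M|y|^2+E(p,y)$$

*is convex on $\mathbb R^n\times\mathbb R^m$.*

**Proof.** It suffices to treat the smooth function $\tilde A$ obtained by keeping the terms with $j\le J$, with $M$ independent of $J$. Fix $(p,y)$. If $y$ lies in none of the balls $\sigma_w(2U)$, the series vanishes near $y$ and there is nothing to prove.

Otherwise, let $w=(a_0,\dots,a_j)$ be the longest word with $j\le J$ and $y\in\sigma_w(2U)$. Near $y$, the cut-off functions of the proper initial segments of $w$ equal $1$. Apart from $\chi_w$, all the others in the truncated series vanish there. Since $D^2\Psi\ge-(1-\theta)I$, (3.3) gives

$$D^2_{pp}\tilde A\ge\Big(1-(1-\theta)\sum_{i=0}^j\theta^i\Big)I=\theta^{j+1}I .$$

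Only the term belonging to $w$ contributes to the derivatives of the series with respect to $y$. Therefore

$$\|D^2_{py}\tilde A\|\le C\rho^{2j}\delta^{-j}\rho^{-j-1}=C\rho^{-1}\theta^{j/2},\qquad D^2_{yy}\tilde A\ge(2M-C\rho^{-2})I,$$

with $C$ independent of $j$ and $J$. The Hessian is thus positive semi-definite provided that

$$\theta^{j+1}(2M-C\rho^{-2})\ge C^2\rho^{-2}\theta^j .$$

This condition on $M$ does not depend on $j$. ∎

**Lemma 3.5.** *There is a constant $C>0$ with the following property. For all $p,v\in\mathbb R^n$ with $|v|\le\frac1{32}$, there is a $y$ such that $A(\cdot,y)$ is of class $C^2$, $\nabla_pA(p,y)=p+v$, and*

$$A(p+h,y)\le A(p,y)+\langle p+v,h\rangle+C|h|^{s'}\qquad\text{for all }h\in\mathbb R^n .$$

**Proof.** We choose $\mathbf a$ inductively. Put $\tau_0=-v/(1-\theta)$, so that $|\tau_0|_\infty\le\frac1{16}$. Suppose that $|\tau_j|_\infty\le\frac1{16}$. The vectors $\delta^{-j}p-a-\nu$, with $a\in\mathscr D$ and $\nu\in\mathbb Z^n$, form a translate of $N^{-1}\mathbb Z^n$. So there are $a_j\in\mathscr D$ and $t_j\equiv\delta^{-j}p-a_j\pmod{\mathbb Z^n}$ with $|t_j-\tau_j|_\infty\le\frac1{2N}$. Put $\tau_{j+1}=(\tau_j-t_j)/r$. Then $|\tau_{j+1}|_\infty\le\frac1{16}$, and the induction continues. We obtain

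$$|t_j|_\infty\le\tfrac18,\qquad\sum_{j\ge0}r^jt_j=\tau_0 .$$

Let $y=y(\mathbf a)$. By periodicity,

$$E(p+h,y)=\sum_{j\ge0}\rho^{2j}\,\Psi(t_j+\delta^{-j}h).$$

By (3.3), this series may be differentiated twice term by term. In particular

$$\nabla_pE(p,y)=-(1-\theta)\sum_{j\ge0}r^jt_j=v .$$

Suppose that $\delta^{k+1}<8|h|\le\delta^k$ for some $k\ge0$. Then $D^2\Psi(t_j+\delta^{-j}h)=-(1-\theta)I$ for $j\le k$. Consequently

$$\|D^2_{pp}A(p+h,y)\|\le\theta^{k+1}+C_1\sum_{j>k}\theta^j\le C_2\,\theta^{k+1}\le C_2\,(8|h|)^{s'-2}.$$

A bound of the same form holds for $8|h|>1$, since $D^2_{pp}A$ is uniformly bounded. Taylor's formula now gives the result. ∎

**Proof of Theorem 3.3.** Let $F$ satisfy (1.2) at $x$.

*The case $1<s<2$.* For $u\in\mathbb R^n$ define

$$L(u,y)=\inf_p\big\{\tfrac12|p-u|^2+E(p,y)\big\}=\tfrac12|u|^2-M|y|^2+\inf_p\big\{A(p,y)-\langle p,u\rangle\big\}.$$

The first expression shows that $L$ is bounded and vanishes for $|y|\ge1$. The second, with Lemma 3.4, shows that $L(u,\cdot)+M|\cdot|^2$ is convex.

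Given $\xi\in\mathbb R^n$ and $|v|\le\frac1{32}$, put $p=\xi-v$ and take $y$ from Lemma 3.5. Since $A(\cdot,y)$ is convex with gradient $\xi$ at $p$, the infimum defining $L(\xi,y)$ is attained at $p$. For any $u$, Lemma 3.5 then gives

$$\begin{aligned}L(u,y)-L(\xi,y)&\le\tfrac12|u|^2-\tfrac12|\xi|^2-\langle p,u-\xi\rangle+\inf_h\big\{C|h|^{s'}-\langle h,u-\xi\rangle\big\}\\&=\langle v,u-\xi\rangle+\tfrac12|u-\xi|^2-2c|u-\xi|^s,\end{aligned}$$

where $c>0$ depends only on $C$ and $s$.

Fix $\eta>0$ such that $t^2/2\le ct^s$ for $0\le t\le2\eta$. Define blocks on $B\times\mathbb R^m$ by $L_k(u,y)=kL(\eta u,y)$. For large $k$ we may take $\xi=\eta x$ and $v=q/(k\eta)$, and we obtain

$$L_k(u,y)-L_k(x,y)\le\langle q,u-x\rangle-kc\eta^s|u-x|^s\qquad(u\in B).$$

Thus $L_k$ supports $F$ at $x$ for all large $k$.

*The case $s\le1$.* For each $z\in B$ choose an expansion $\frac12\big(z+(1,\dots,1)\big)=\sum_{j\ge0}N^{-j}a_j$ with $a_j\in\mathscr D$. If the expansions of $z$ and $z'$ first differ at index $j$, then $|z-z'|\le2\sqrt n\,N^{-j}$. On the other hand, (3.2) gives

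$$|y(\mathbf a)-y(\mathbf a')|^2\ge4\rho^2N^{-sj}.$$

Hence a multiple of the map $z\mapsto y(\mathbf a)$ satisfies (3.1) for the metric $|z-z'|^s$. The linear term in (1.2) can be absorbed by increasing $\lambda$, so Theorem 3.1 applies.

*The case $s=2$.* Regard $\mathbb R^n$ as a subspace of $\mathbb R^m$, and take the blocks $L_k(u,y)=-k\chi(y/2)|u-y|^2$. For large $k$, the point $y=x+q/(2k)$ satisfies $|y|\le2$, and

$$L_k(u,y)-L_k(x,y)=\langle q,u-x\rangle-k|u-x|^2\le F(u)-F(x).$$

This completes the proof. ∎

**Corollary 3.6.** *We have $m(H_s)=\lfloor2n/s\rfloor+1$ for $0<s<2$, $m(H_2)=n$, and $m(C^1(B))=2n+1$.*

**Proof.** The upper bounds follow from Theorem 3.3, Proposition 1.3 and the inclusion $C^1(B)\subset H_1$. The lower bounds are Theorems 2.3 and 2.4. ∎

## 4.1. Convex Functions without Subgradients

A continuous convex function on $B$ can fail to be subdifferentiable on $S$. This difficulty arises in [13], where the energy of the rotating chain contains the integrand $-(1-t^2)^{1/2}$, $|t|\le1$. The next lemma shows that convexity doubles the Hölder exponent along the boundary, in a one-sided sense and with an arbitrarily small loss when $\alpha=\frac12$.

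Fix a unit vector $e$. Let $u'$ be the orthogonal projection of $u$ on $e^\perp$, and let $B'$ be the closed unit ball of $e^\perp$. Put

$$\kappa(z)=z+(1-|z|^2)^{1/2}e\qquad(z\in B').$$

**Lemma 4.1.** *Let $n\ge2$, $F\in\Gamma_\alpha$, $0<s\le2\alpha$ and $s\ne1$. Then $F\circ\kappa$ is $s$-subdifferentiable at every interior point $z$ of $B'$.*

**Proof.** Choose $0<t_0<1-|z|$, and put $\phi(h)=F(\kappa(z+h))-F(\kappa(z))$ for $|h|\le t_0$. Consider a convex combination $\sum\lambda_ih_i$ with $|h_i|\le t\le t_0$. Since $\kappa$ is smooth in the interior of $B'$, the points $\kappa(z+\sum\lambda_ih_i)$ and $\sum\lambda_i\kappa(z+h_i)$ of $B$ are at distance $O(t^2)$. The convexity and Hölder continuity of $F$ therefore give

$$\phi\Big(\sum\lambda_ih_i\Big)\le\sum\lambda_i\phi(h_i)+Ct^s. \tag{4.1}$$

So the convex envelope of $\phi$ on $\{|h|\le t\}$ is at least $-Ct^s$ at the origin. If $q_t$ is a subgradient of this envelope at the origin, then

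$$\beta_t(h):=\phi(h)-\langle q_t,h\rangle\ge-Ct^s\qquad(|h|\le t). \tag{4.2}$$

Applying (4.1) to the midpoint of $0$ and $h$, we find that

$$\frac{\beta_t(h)}{|h|}\ge\frac{\beta_t(h/2)}{|h/2|}-2C|h|^{s-1}.$$

If $t\le|h|\le t_0$, we iterate this until the argument has length in $(t/2,t]$, and then use (4.2). Since $s\ne1$, the errors form a geometric progression with ratio different from $1$. Hence

$$\phi(h)\ge\langle q_t,h\rangle-C_1|h|\big(|h|^{s-1}+t^{s-1}\big)\qquad(t\le|h|\le t_0). \tag{4.3}$$

Taking $h$ of length $t_0$ in the direction of $q_t$ shows that $|q_t|\le C_2(1+t^{s-1})$.

If $s>1$, then $q_t$ has a cluster point $q$ as $t\to0$, and (4.3) yields $\phi(h)\ge\langle q,h\rangle-C_1|h|^s$. If $s<1$, then (4.2) with $t=|h|$ yields $\phi(h)\ge-C_3|h|^s$. Since $F\circ\kappa$ is bounded, these local estimates suffice. ∎

**Theorem 4.2.** *For $0<\alpha\le1$, $m(\Gamma_\alpha)=\lfloor(n-1)/\alpha\rfloor+1$.*

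**Proof.** The lower bound is in Theorem 2.3. For $\alpha=1$ the upper bound is TOLAND's result, since the coupling $\langle u,y\rangle$ supports each Lipschitz convex function at every point of $B$.

Let $\alpha<1$ and $m>(n-1)/\alpha$. By Proposition 1.3, it suffices to find countably many blocks which between them support every $F\in\Gamma_\alpha$ at every $x\in B$. At interior points $F$ is subdifferentiable. Since $m\ge n$, the blocks of Theorem 3.3 with $s=2$ serve there.

For boundary points, choose $s\ne1$ with $2(n-1)/m<s\le2\alpha$. Let $e$ run through the coordinate vectors and their negatives. Let $L$ run through the blocks on $B'\times\mathbb R^m$ given by Theorem 3.3 in dimension $n-1$; if $n=1$, take $L=0$. If $R$ is the radius associated with $L$, and $l\in\mathbb N$, then

$$\tilde L(u,y)=L(u',y)-l\,\chi(y/R)\,|u-\kappa(u')|^\alpha$$

is a block on $B\times\mathbb R^m$. There are countably many of these.

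Given $x\in S$, choose $e$ with $\langle x,e\rangle>0$. Then $|x'|<1$ and $\kappa(x')=x$. By Lemma 4.1, or trivially if $n=1$, some $L$ supports $F\circ\kappa$ at $x'$, with $|y|\le R$. If $l$ exceeds the Hölder constant of $F$, then for all $u\in B$

$$\tilde L(u,y)-\tilde L(x,y)\le F(\kappa(u'))-F(x)-l|u-\kappa(u')|^\alpha\le F(u)-F(x).$$

Thus $\tilde L$ supports $F$ at $x$. ∎

## 4.2. Infima and Critical Points

There are three forms of duality in [13]: for infima, for solutions and for critical points. So far we have considered the second. The first, taken alone, places no restriction on the dimension.

**Theorem 4.3.** *If $X$ is a compact metric space, then $C(X)$ has a duality on $\mathbb R$.*

**Proof.** Let $\{x_j\}$ be dense in $X$. Let $K$ be the coupling which Proposition 1.3 associates with the blocks $-k\chi(y)\,d(u,x_j)$, $j,k\in\mathbb N$. For each $j$ and $k$, the function $F^K-G^K$ takes the value

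$$\min_u\{G(u)+k\,d(u,x_j)\}-\min_u\{F(u)+k\,d(u,x_j)\}.$$

As $k\to\infty$, this tends to $G(x_j)-F(x_j)$. Hence $\inf(F^K-G^K)\le\inf(G-F)$. The reverse inequality is in Proposition 1.2. ∎

The third form cannot accompany an exact duality for the Lipschitz class, in any dimension. Following [13], call $y$ a *critical point* of $TF-TG$ if $\partial(TF)(y)\cap\partial(TG)(y)\ne\emptyset$.

**Theorem 4.4.** *Let $T$ be an exact duality on $W$ for the Lipschitz functions on $X$. Then, for all Lipschitz $F$ and $G$, every value of $G-F$ is a critical value of $TF-TG$.*

**Proof.** Fix $x\in X$, and let $k$ exceed both Lipschitz constants. Put $P=T(k\,d(\cdot,x))$ and $Q=T(-k\,d(\cdot,x))$. By exactness, $P(y)=Q(y)$ for some $y$.

If $H$ is $F$ or $G$, then $|H-H(x)|\le k\,d(\cdot,x)$, and so (1.1) gives $P\le TH+H(x)\le Q$. Hence $TH(y)=P(y)-H(x)$ and $\partial P(y)\subset\partial(TH)(y)$. Since $\partial P(y)$ is non-empty, $y$ is a critical point with value $G(x)-F(x)$. ∎

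For example, if $X=B$, $F=0$ and $G(u)=u_1$, the critical values of the dual functional fill the interval $[-1,1]$.

We end with a remark on the requirement that $TF$ be real-valued. In Theorem 2.1 it served only to provide a subgradient of $TG$ at a dual solution. So Theorem 2.3 remains true when the value $+\infty$ is allowed, with the convention $\infty-\infty=\infty$ of [13], provided that each dual problem has a solution at which $TG$ is subdifferentiable.

Some such proviso is necessary. Let $\gamma$ map the unit circle continuously onto $B$. Let $TF$ be the convex envelope, on the closed unit disc, of the boundary data $-F\circ\gamma$, extended by $+\infty$ outside the disc. Then $G\ge F+\mu$ implies $TF\ge TG+\mu$, while $TF-TG=(G-F)\circ\gamma$ on the circle. Thus, without the proviso, two variables would give equal and attained minima for all continuous $F$ and $G$.

## References

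1. ARTSTEIN-AVIDAN, S., & MILMAN, V., "The concept of duality in convex analysis, and the characterization of the Legendre transform", Ann. of Math., **169**, 661–674 (2009).
2. BALDER, E. J., "An extension of duality-stability relations to nonconvex optimization problems", SIAM J. Control Optim., **15**, 329–343 (1977).
3. DOLECKI, S., & KURCYUSZ, S., "On Φ-convexity in extremal problems", SIAM J. Control Optim., **16**, 277–300 (1978).
4. FERRY, S., "When ε-boundaries are manifolds", Fund. Math., **90**, 199–210 (1976).
5. FATHI, A., FIGALLI, A., & RIFFORD, L., "On the Hausdorff dimension of the Mather quotient", Comm. Pure Appl. Math., **62**, 445–500 (2009); arXiv:0711.1359.
6. IUSEM, A. N., REEM, D., & SVAITER, B. F., "Order preserving and order reversing operators on the class of convex functions in Banach spaces", J. Funct. Anal., **268**, 73–92 (2015).
7. KAUFMAN, R., "A singular map of a cube onto a square", J. Differential Geom., **14**, 593–594 (1979).
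8. MINTY, G. J., "Monotone (nonlinear) operators in Hilbert space", Duke Math. J., **29**, 341–346 (1962).
9. MOREAU, J.-J., "Inf-convolution, sous-additivité, convexité des fonctions numériques", J. Math. Pures Appl., **49**, 109–154 (1970).
10. ROCKAFELLAR, R. T., "Augmented Lagrange multiplier functions and duality in nonconvex programming", SIAM J. Control, **12**, 268–285 (1974).
11. SINGER, I., "A Fenchel–Rockafellar type duality theorem for maximization", Bull. Austral. Math. Soc., **20**, 193–198 (1979).
12. SINGER, I., "Duality for Nonconvex Approximation and Optimization", Springer, New York, 2006.
13. TOLAND, J. F., "A duality principle for non-convex optimisation and the calculus of variations", Arch. Rational Mech. Anal., **71**, 41–61 (1979).
14. WHITNEY, H., "A function not constant on a connected set of critical points", Duke Math. J., **1**, 514–517 (1935).
15. ZHANG, D., "Hidden critical and Morse equivalence behind duality, and interconnections among hypergraph $p$-Laplacians, zonotope, eigenproblems and Cheeger constants", arXiv:2606.27004 (2026).
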